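# The Price of an Unknown Scale in Scale Invariant Training Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Bhojanapalli, Zaheer, Reddi and Kumar (2022) showed that gradient descent with weight decay on a scale invariant loss tolerates a badly scaled loss or initialization. If the scale is wrong by a factor $\kappa$, it finds an $\epsilon$-stationary point in $O(\epsilon^{-2}\log\kappa)$ steps. *How far can the logarithm be improved?* We show that the optimal complexity is $\Theta(\epsilon^{-2}+\log\log\kappa)$.

Plain gradient descent with a fixed increasing learning rate schedule attains this bound. Its burn-in of $\log_2\ln\kappa+O(1)$ steps is optimal among schedules up to an additive constant. The lower bound holds up to a constant factor for every method built from oracle calls, inner products, arithmetic and comparisons, including momentum and backtracking line search. A single square root evades it.

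For SGD, under the noise assumptions of Li et al., we remove $\kappa$ from the convergence rate and determine the burn-in up to a factor $\log\log\log\kappa$. We also show that every deterministic schedule that beats the logarithm must produce a loss spike of nearly full height at some scale.

## 1 Introduction

Normalization makes a loss invariant to the scale of its weights. The weight norm then sets the effective learning rate, and gradient descent (GD) adjusts the norm as it runs. Li et al. (2022) built a training recipe on this effect. Their main theoretical claim is that, with weight decay (WD), a scale error $\kappa$ costs only a factor $\log\kappa$ in the number of steps. Earlier bounds were polynomial in $\kappa$.

The logarithm looks unavoidable. A non-adaptive method cannot observe the scale, so it seems obliged to sweep through all $\Theta(\log\kappa)$ orders of magnitude. The following idealized calculation suggests otherwise.

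> **Example 1.1.** Suppose that the gradient of a scale invariant loss has norm $1$ at each unit vector that GD visits. With learning rate (LR) $\eta$, the squared weight norm evolves by $r\mapsto r+\eta^2/r$.
>
> Suppose we know only that $r\in[A,B]$. The choice $\eta=\sqrt{AB}$ maps this interval onto $[2\sqrt{AB},A+B]$, whose endpoints have ratio at most $\sqrt{B/A}$. Norms far above $\eta$ barely move, and norms far below $\eta$ overshoot to their mirror images. On a logarithmic axis, the step *folds the interval in half*. It achieves one round of binary search without making a comparison.

For an actual loss, the gradient norm is unknown and changes at every step. A fold can also rotate the weights by almost a right angle. This leads to our question:

*What is the smallest price that a non-adaptive method can pay for not knowing the scale?*

Our contributions are as follows.

- In Sections 3 and 4.1 we give an explicit LR schedule under which GD converges at the optimal rate after $\lceil\log_2\ln\kappa\rceil+1$ steps. This is 8 steps for $\kappa=10^{38}$. A variant needs no bound on $\kappa$.
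- In Section 4.2 we prove matching lower bounds. Every schedule of LR and WD needs $\log_2\ln\kappa-4$ steps. Every *rational method*, a class that includes many adaptive step size rules, needs $\Omega(\epsilon^{-2}+\log\log\kappa)$ operations.
- In Section 4.3 we extend the upper bound to SGD with any number of scale invariant groups, and give a nearly matching lower bound.
- In Section 4.4 we identify two restrictions under which the logarithm is necessary: constant hyperparameters, and the absence of loss spikes.

## 2 Related Work & Background

**Scale Invariance & Schedules.** Wu et al. (2018) and Arora et al. (2019) analyzed how norm growth tunes the effective LR. We borrow their device of splitting the trajectory at a norm threshold. Li and Arora (2020) showed that WD is equivalent to an increasing LR. To our knowledge, the best previous dependence on scale for a non-adaptive method is that of Li et al. (2022, Theorems 4.1 and 4.5). Later work addresses oscillation near minimizers (Lyu et al., 2022), angular step sizes (Kosson et al., 2024; Graldi et al., 2026) and loss spikes (X. Li et al., 2026).

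The closest work to our upper bound is by Ali Mehmeti-Göpel and Wand (2024). In a model with constant gradient magnitudes, they observe that a step at a geometric mean equalizes the effective LRs of two layers. From measured effective LRs, they derive a warmup that aligns $K$ layers in $K$ steps. Our schedule uses no measurements, allows varying gradients, and comes with a stationarity guarantee.

**Rational Approximation & Lower Bounds.** The map in Example 1.1 is a scaled Newton iteration for the sign function. Precomputing its scalings from an enclosing interval is a known technique in numerical linear algebra (Byers and Xu, 2008). It is also classical, going back to Zolotarev, that rational approximation of the sign function on $\pm[1/\kappa,\kappa]$ requires degree $\Omega(\log\kappa)$; see Nakatsukasa and Freund (2016). Our Lemma C.1 is an elementary averaged form of that fact.

Degree growth in computation trees underlies lower bounds for computing square roots (Bshouty et al., 1997). Arjevani and Shamir (2016) use polynomial approximation to bound oblivious methods on quadratics. Our additional observation is that a symmetry forces an optimizer of a scale invariant loss to approximate a square root. Doubly logarithmic factors also arise in parameter-free convex optimization, through explicit bisection on the step size (Carmon and Hinder, 2022).

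### 2.1 Preliminary

Let $d\ge2$. A function $L:\mathbb R^d\setminus\{0\}\to\mathbb R$ is *scale invariant* if $L(cx)=L(x)$ for all $c>0$. We assume that $L$ is $C^2$ and nonconstant, and write
$$\bar x=x/\|x\|,\qquad \rho=\max_{\|x\|=1}\|\nabla^2L(x)\|.$$

**Definition 2.1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla L(\bar x)\|\le\epsilon\rho$. An instance $(L,x(0))$ has *scale error at most $\kappa$* if
$$1/\kappa\le\|x(0)\|^2/\rho\le\kappa.$$
Throughout, $\kappa\ge e$ and $m:=\lceil\log_2\ln\kappa\rceil+1$.

A *schedule* is a sequence $(\eta_t,\lambda_t)$ with $\eta_t>0$ and $\eta_t\lambda_t<1$, chosen independently of the instance. It generates the iterates
$$x(t+1)=(1-\eta_t\lambda_t)x(t)-\eta_t\nabla L(x(t)).\tag{1}$$
For $\eta_t=1$ and $\lambda_t=\epsilon^2/(8\pi^4)$, Theorem 4.1 of Li et al. (2022) gives an $\epsilon$-stationary iterate within $O(\epsilon^{-2}\log\kappa)$ steps.

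## 3 Methods

### 3.1 The Folding Warmup

> **Algorithm 1: (S)GD with Folding Warmup**
>
> **Input:** initialization $x(0)$, bound $\kappa$, block length $n$ (for GD, $n=1$).
>
> Set $b_0=\kappa^{-2}$. For $j=0,1,2,\dots$:
>
> 1. Take $n$ steps of (S)GD with LR $\kappa\sqrt{b_j/n}$ and no WD.
> 2. Set $b_{j+1}=\sqrt{b_j^2+2b_j}$.

While $b_j$ is small, $b_{j+1}\approx\sqrt{2b_j}$ and the algorithm performs the folds of Example 1.1. Afterwards $b_j$ grows linearly, so the LR grows like $\sqrt t$. The schedule for GD depends on neither the accuracy nor the horizon.

**Lemma 3.1.** The sequence $b_j$ is increasing, and
$$b_j^2=\kappa^{-4}+2\sum_{i<j}b_i,\qquad \frac{j-m}{2}\le b_j\le j+1.$$

### 3.2 Rational Methods

We compare Algorithm 1 with a much larger class of methods.

**Definition 3.2.** A *rational method* stores scalars and vectors, starting from the scalar $1$ and the vector $x(0)$. Linear combinations with fixed real coefficients are free. Each of the following operations costs one unit:

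1. query a stored vector $x$, and store $L(x)$ and $\nabla L(x)$;
2. multiply or divide two scalars;
3. multiply a vector by a scalar, or take the inner product of two vectors;
4. branch on whether a scalar is positive.

Formally, the method is a tree whose nodes specify operations and coefficients. The tree may depend on $\kappa$, $\epsilon$, $d$ and a random seed. A run aborts if it divides by zero or queries the origin. The method *finds* an $\epsilon$-stationary point if it queries one.

A rational method is *non-adaptive* if it uses only the first operation. This covers (1), as well as heavy ball and Nesterov momentum with arbitrary schedules, at one operation per step. Barzilai–Borwein steps, Armijo backtracking and WNGrad (Wu et al., 2018) are rational methods with $O(1)$ operations per query. Square roots and access to individual coordinates are excluded, so Adam and norm clipping lie outside the class.

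## 4 Theoretical Analysis

This section states the results and sketches the main arguments. Complete proofs are in the appendices.

### 4.1 Convergence of GD with Folding Warmup

**Theorem 4.1 (Folding Warmup).** On every instance with scale error at most $\kappa$, Algorithm 1 with $n=1$ satisfies, for all $T>m$,
$$\min_{0\le t<T}\|\nabla L(\bar x(t))\|^2\le\frac{113\,\rho^2}{T-m}.$$

The cost of the unknown scale is thus exponentially smaller than in Li et al. (2022). It is also added to $\epsilon^{-2}$ instead of multiplying it.

*Proof sketch.* Let $r_t=\|x(t)\|^2/\rho$. Until an $\epsilon$-stationary point appears, the recursion for $b_t$ ensures $r_t\ge\epsilon\kappa b_t$. This limits each overshoot to $\kappa/\epsilon$. After the last unstable step, any growth of the norm is paid for by a decrease in the loss. Hence $r_T\le\kappa/\epsilon+O(\kappa\sqrt{b_T})$. The two bounds force $b_T=O(\epsilon^{-2})$. ∎

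Restarting the schedule removes its only parameter.

**Corollary 4.2 (A universal schedule).** There is a single LR sequence with the following property. For every $\kappa\ge e$, every instance with scale error at most $\kappa$, and every $T\ge\max\{64,16m\}$, GD satisfies
$$\min_{0\le t<T}\|\nabla L(\bar x(t))\|^2\le 904\,\rho^2/T.$$

### 4.2 Lower Bounds

The dependence on $\kappa$ already appears for a Rayleigh quotient in the plane. With $\varphi$ the polar angle of $x\in\mathbb R^2$, let
$$L_\rho(x)=\frac\rho2\cdot\frac{x_1x_2}{\|x\|^2}=\frac\rho4\sin2\varphi.\tag{2}$$
Its smoothness constant is exactly $\rho$. In the *hard distribution*, $x(0)=(1,0)$ and $\ln\rho$ is uniform on $[-\ln\kappa,\ln\kappa]$. Everything about this instance is known except the scale of the loss.

**Theorem 4.3 (Schedules).** For every schedule, possibly randomized, under the hard distribution,
$$\Pr\big[\text{one of }x(0),\dots,x(T)\text{ is }\tfrac14\text{-stationary}\big]\le\frac{6\cdot2^T}{\ln\kappa}.$$

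Success with probability $1/2$ therefore requires $T\ge\log_2\ln\kappa-4$. For each fixed $\epsilon\le1/4$, the best schedule takes $\log_2\ln\kappa+O(1)$ steps.

Momentum and rational step size rules gain at most a constant factor.

**Theorem 4.4 (Rational methods).**

(a) Under the hard distribution, a rational method finds a $\frac14$-stationary point within $N$ operations with probability at most $5^{N-1}/\ln\kappa$.

(b) Let $\epsilon\le1/4$. Consider rational methods that find an $\epsilon$-stationary point with probability at least $1/2$ on every instance with scale error at most $\kappa$, in every dimension. The smallest sufficient number of operations is
$$\Theta\big(\epsilon^{-2}+\log\log\kappa\big),$$
and Algorithm 1 attains it.

*Proof sketch of (a).* Reflecting $x_2$ has the same effect as changing the sign of $\rho$. Consequently, every computed scalar is an even rational function of $\rho$, and the slope $x_2/x_1$ of every computed vector is an odd one. Stationarity requires a slope of absolute value near $1$, so the method must in effect recover $\rho$ from $\rho^2$. An odd rational function of degree $D$ achieves this only on a set of logarithmic measure $O(D)$. Each operation multiplies the degree by at most about $5$. ∎

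**Remark 4.5 (One square root suffices).** Suppose $x(0)$ is not $\epsilon$-stationary. Then
$$G=\big(\|x(0)\|^2\,\|\nabla L(x(0))\|^2\big)^{1/2}$$
lies in $[\epsilon\rho,\rho]$. The rescaled loss $(\|x(0)\|^2/G)L$ has scale error at most $1/\epsilon$. Theorem 4.1 then gives complexity $O(\epsilon^{-2})$ for every $\kappa$. So the $\log\log\kappa$ term is precisely the cost of doing without this operation.

### 4.3 Convergence of SGD

**Setting.** We use the noise assumptions of Li et al. (2022, Section 4.2 and Appendix G). Split $x=(x_1,\dots,x_K)$ into groups of dimension at least two, and let $\hat x$ be $x$ with each group normalized. Each sample loss $L_\gamma$ is differentiable and invariant to rescaling any one group. Samples are i.i.d., and their gradients are unbiased for the $C^2$ loss $L=\mathbb E L_\gamma$.

Let $\rho=\max_x\|\nabla^2L(\hat x)\|$. For all $x$ and $k$, assume
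$$\|\nabla_kL_\gamma(\hat x)\|\le M_k,\qquad 0<\underline\sigma_k^2\le\mathbb E\|\nabla_kL_\gamma(\hat x)\|^2\le\overline\sigma_k^2.$$
Here the scale is measured against the noise: we assume $1/\kappa\le\|x_k(0)\|^2/\underline\sigma_k\le\kappa$ for each $k$.

**Theorem 4.6 (SGD with Folding Warmup).** Let $\delta\in(0,1)$, let $J\ge4m$ be even, and let
$$n\ge8\max_k\frac{M_k^2}{\underline\sigma_k^2}\,\ln\frac{2KJ}\delta.$$
Run Algorithm 1 for $T=nJ$ steps, and let $\eta_t$ be its LR at step $t$. On an event $\mathcal E$ of probability at least $1-\delta$,
$$\frac1{6\overline\sigma_k\sqrt T}\le\frac{\eta_t}{\|x_k(t)\|^2}\le\frac4{\underline\sigma_k\sqrt T}\qquad\text{for all }k\text{ and }T/2\le t<T.\tag{3}$$
Moreover,
$$\mathbb E\Bigg[\mathbf 1_{\mathcal E}\,\frac2T\sum_{t=T/2}^{T-1}\sum_{k=1}^K\frac{\|\nabla_kL(\hat x(t))\|^2}{\overline\sigma_k}\Bigg]\le\frac{86\,\rho}{\sqrt T}\sum_{k=1}^K\frac{\overline\sigma_k^2}{\underline\sigma_k^2}.\tag{4}$$

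One LR sequence thus tunes all groups at once, even when their scale errors differ. For comparison, Theorem 4.5 of Li et al. needs $\eta\lambda=\Omega(\log\kappa/T)$ for its burn-in to end, so its bound scales as $\sqrt{\log\kappa/T}$. The right side of (4) does not involve $\kappa$.

For $K=1$ and constant $\delta$, the theorem applies after $O\big((M^2/\underline\sigma^2)\,m\log(m+1)\big)$ steps. The product of the first two factors is necessary.

**Theorem 4.7 (Stochastic lower bound).** For each $p\in(0,1]$ there is a distribution on planar instances of the above setting with
$$K=1,\qquad M^2/\underline\sigma^2=64/(7p),\qquad \overline\sigma^2/\underline\sigma^2=32/7,$$
for which the following holds. If a non-adaptive method uses at most $(\log_7\ln\kappa-1)/(4p)$ stochastic gradients, then its output is $\frac14$-stationary with probability less than $1/3$.

On these instances, (4) and Markov's inequality show that $O(p^{-1}m\log(m+1))$ steps suffice for success with probability $1/2$. The output is a uniformly random iterate from the second half of the run. We do not know whether the remaining factor $\log(m+1)$ is necessary.

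### 4.4 When the Logarithm Is Necessary

With constant hyperparameters, the bound of Li et al. is tight for large $\kappa$. Their theorem measures the scale relative to the LR, so we take $\eta=1$.

**Proposition 4.8 (Constant hyperparameters).** Let $\epsilon\le1/4$, $\eta_t=1$ and $\lambda_t=\lambda\in[0,1/2]$. If (1) reaches an $\epsilon$-stationary point within $T$ steps on every instance with scale error at most $\kappa$, then
$$T\ge\min\Big\{\sqrt{\kappa/2},\ \frac{\ln(\kappa/2)}{32\,\epsilon^2}\Big\}.$$

Li et al. also count the absence of loss spikes as part of robustness. This requirement forces the logarithm as well. Define the *height* of $x$ as
$$\frac{L(x)-\min L}{\max L-\min L}\in[0,1].$$

**Proposition 4.9 (Speed forces a spike).** Let $x(0)$ be a unit vector of height $h\in(0,1/8]$ for the loss (2), and let $T\le\ln\kappa/\ln(9/h)$. Suppose a deterministic schedule reaches height below $h/4$ within $T$ steps when $\rho=1/\kappa$. Then, for some $\rho\in[1/\kappa,\kappa]$, the same schedule reaches height at least $1-4h$ within $T$ steps.

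A fast schedule can therefore destroy a good initial direction. Our guarantees concern stationarity, and do not promise to preserve a pretrained model.

## 5 Conclusion

On scale invariant losses, an unknown scale costs a non-adaptive method an additive $\Theta(\log\log\kappa)$ steps. A fixed warmup attains this cost, and rational step size rules improve on it by at most a constant factor. The speedup over constant weight decay comes from overshooting, and a deterministic schedule cannot obtain it without loss spikes. The factor $\log\log\log\kappa$ between our stochastic bounds remains open.

## A Useful Lemmas

The first lemma is standard; compare Appendix C of Li et al. (2022). We state it for $K$ groups. Outside Theorem 4.6, we use it with $K=1$.

**Lemma A.1.**

1. $\langle\nabla_kL(x),x_k\rangle=0$ and $\nabla_kL(x)=\nabla_kL(\hat x)/\|x_k\|$. The same holds for each $L_\gamma$.
2. $\|\nabla_kL(\hat x)\|\le\rho$ and $\max L-\min L\le K\pi\rho$.
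3. If $v_k\perp x_k$ for all $k$, then
$$L(x+v)\le L(x)+\langle\nabla L(x),v\rangle+\frac\rho2\sum_k\frac{\|v_k\|^2}{\|x_k\|^2}.$$

*Proof.* Part 1 follows by differentiating the invariance identity.

Differentiating the orthogonality relation gives $\nabla^2_{kk}L(x)\,x_k=-\nabla_kL(x)$, which bounds the gradient. Moving one group at a time along a great circle then bounds the range.

For part 3, rescale each pair $(x_k,v_k)$ so that $\|x_k\|=1$. On the segment from $x$ to $x+v$, every group has norm at least $1$. The Hessian at a point $y$ of the segment is $D^{-1}\nabla^2L(\hat y)D^{-1}$, where $D$ is the diagonal matrix of group norms. Its norm is therefore at most $\rho$, and Taylor's theorem applies. ∎

**Lemma A.2 (Li and Arora, 2020).** For every schedule there is a schedule without WD that produces the same directions $\bar x(t)$ on every instance.

*Proof.* Let $A_t=\prod_{s<t}(1-\eta_s\lambda_s)$. By Lemma A.1(1), the vectors $x(t)/A_t$ follow GD with LR $\eta_t/(A_tA_{t+1})$. ∎

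**Proof of Lemma 3.1.** Monotonicity and the identity follow from $b_{j+1}^2=b_j^2+2b_j$. The same relation gives $b_{j+1}\le b_j+1$, and hence the upper bound.

Since $b_{j+1}\ge\sqrt{b_j}$ and $2^m\ge2\ln\kappa$, we have $b_m\ge\kappa^{-2/2^m}\ge1/e$. For $b\ge1/4$ we have $b^2+2b\ge(b+1/2)^2$. Thus $b_{j+1}\ge b_j+1/2$ for $j\ge m$. The lower bound is trivial for $j<m$. ∎

**The planar loss.** For $x\in\mathbb R^2\setminus\{0\}$, let $\Delta(x)\in[0,\pi/4]$ be the angle from $x$ to the nearest coordinate axis. Direct differentiation of (2) gives
$$\nabla L_\rho(x)=\frac\rho2\cdot\frac{x_1^2-x_2^2}{\|x\|^4}\,(-x_2,x_1),\qquad\|\nabla L_\rho(\bar x)\|=\frac\rho2\cos2\Delta(x).\tag{5}$$
On the unit circle, the Hessian in the polar frame is
$$-\frac\rho2\begin{pmatrix}0&\cos2\varphi\\ \cos2\varphi&2\sin2\varphi\end{pmatrix}.$$
Its eigenvalues are $\frac\rho2(-\sin2\varphi\pm1)$, so the smoothness constant is $\rho$. In particular, $x$ is $\frac14$-stationary if and only if $\Delta(x)\ge\pi/6$.

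## B Omitted Proofs for the Convergence of GD

**Proof of Theorem 4.1.** Let
$$r_t=\|x(t)\|^2/\rho,\qquad g_t=\|\nabla L(\bar x(t))\|/\rho\in[0,1],\qquad\epsilon=\min_{t<T}g_t.$$
We may assume $\epsilon>0$. By Lemma A.1(1),
$$r_{t+1}=r_t+\eta_t^2g_t^2/r_t,\qquad\eta_t^2=\kappa^2b_t.\tag{6}$$

*Lower bound on the norm.* Squaring (6) gives $r_{t+1}^2\ge r_t^2+2\epsilon^2\kappa^2b_t$ for $t<T$. By Lemma 3.1, for all $t\le T$,
$$r_t^2\ge\kappa^{-2}+2\epsilon^2\kappa^2\sum_{s<t}b_s\ge\epsilon^2\kappa^2b_t^2.\tag{7}$$
Substituting this into (6) yields $r_{t+1}-r_t\le\kappa/\epsilon$ for $t<T$.

*Upper bound on the norm.* Let $\tau\in\{0,\dots,T\}$ be the least index such that $r_t\ge\eta_t$ for all $\tau\le t<T$. If $\tau=0$, then $r_\tau\le\kappa$. Otherwise $r_{\tau-1}<\eta_{\tau-1}\le\eta_T$. In both cases,
$$r_\tau\le\eta_T+\kappa/\epsilon.$$
For $\tau\le t<T$, Lemma A.1(3) gives
$$L(x(t))-L(x(t+1))\ge\frac{\eta_t}2\|\nabla L(x(t))\|^2=\frac{\rho\,(r_{t+1}-r_t)}{2\eta_t}\ge\frac{\rho\,(r_{t+1}-r_t)}{2\eta_T}.$$
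Summing and using Lemma A.1(2), we get $r_T-r_\tau\le2\pi\eta_T$.

*Combining the bounds.* Together with (7), this gives
$$\epsilon\kappa b_T\le r_T\le\kappa/\epsilon+(1+2\pi)\kappa\sqrt{b_T}.$$
Thus $w=\epsilon\sqrt{b_T}$ satisfies $w^2\le1+(1+2\pi)w$, which implies $w<7.5$. Since $b_T\ge(T-m)/2$, we obtain $\epsilon^2\le113/(T-m)$. ∎

**Proof of Corollary 4.2.** In epoch $j=0,1,\dots$, continue from the current iterate and run Algorithm 1 for $2^{j+2}$ steps with parameter $\kappa_j=\exp(2^{2^j})$. The burn-in for this parameter is $2^j+1$.

Given $T$, choose $j$ with $2^{j+3}\le T<2^{j+4}$. Epoch $j$ ends before step $T$. The assumption on $T$ gives $j\ge3$ and $2^j\ge m$, and the latter implies $\kappa\le\sqrt{\kappa_j}$.

The sequence $r_t$ is nondecreasing, so $r_t\ge1/\kappa$ and $r_{t+1}-r_t\le\kappa\eta_t^2$. Fewer than $2^{j+2}$ steps precede epoch $j$, and each has $\eta_t^2\le2^{j+1}\kappa_{j-1}^2$. At the start of epoch $j$, therefore,
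$$1/\kappa_j\le r_t\le\kappa\cdot2^{2j+4}\kappa_{j-1}^2\le\kappa\sqrt{\kappa_j}\le\kappa_j,$$
where the third inequality uses $j\ge3$.

Theorem 4.1 now applies to epoch $j$. It gives the bound $113\rho^2/2^{j+1}\le904\rho^2/T$. ∎

## C Omitted Proofs for the Lower Bounds

### C.1 Schedules

**Proof of Theorem 4.3.** Condition on the schedule, and remove WD by Lemma A.2. Put
$$y_t=\ln(2\|x(t)\|^2/\rho),\qquad p_t=\ln\eta_t,\qquad c_t=\cos2\Delta(x(t)).$$
By (5), step $t$ rotates the iterate by an angle $\theta_t\in[0,\pi/2)$, and
$$\tan\theta_t=c_te^{p_t-y_t},\qquad y_{t+1}=\ln\big(e^{y_t}+c_t^2e^{2p_t-y_t}\big).\tag{8}$$
We compare $y_t$ with the exact folds
$$z_0=y_0,\qquad z_{t+1}=\max\{z_t,\,2p_t-z_t\}.$$
Call $\rho$ *unlucky* if $|z_t-p_t|>4+T-t$ for all $t<T$. Set $q_t=e^{t-T-3}$.

We claim that, for unlucky $\rho$ and all $t\le T$,
$$\Delta(x(t))\le q_t\quad\text{and}\quad|y_t-z_t|\le q_t.\tag{9}$$
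Both quantities vanish at $t=0$. Suppose (9) holds at some $t<T$. Then $q_t\le e^{-4}$, $c_t\ge0.99$ and $e^{-|y_t-p_t|}\le q_t$.

By (8), $\theta_t$ is within $q_t/c_t\le1.1q_t$ of $0$ or of $\pi/2$. The function $\Delta$ is $1$-Lipschitz in the angle and invariant under quarter turns. Hence
$$\Delta(x(t+1))\le2.1q_t\le q_{t+1}.$$
Also by (8),
$$-5q_t^2\le\ln c_t^2\le y_{t+1}-\max\{y_t,\,2p_t-y_t\}\le\ln(1+q_t^2)\le q_t^2.$$
A fold is $1$-Lipschitz, so $|y_{t+1}-z_{t+1}|\le q_t+5q_t^2\le q_{t+1}$. This proves (9). Since $q_T<\pi/6$, no iterate is $\frac14$-stationary when $\rho$ is unlucky.

Taking a preimage under one fold at most doubles Lebesgue measure. The values of $z_0$ that are not unlucky thus have measure at most
$$\sum_{t<T}2^t\cdot2(4+T-t)\le2^{T+1}\sum_{i\ge1}\frac{4+i}{2^i}=12\cdot2^T.$$
Finally, $z_0=\ln(2/\rho)$ is uniform on an interval of length $2\ln\kappa$. ∎

### C.2 Rational Methods

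The next lemma quantifies a familiar feature of Bode plots. The phase of a real polynomial on the imaginary axis is close to a multiple of $\pi/2$, except near the moduli of its roots.

**Lemma C.1.** Let $P$ be an even and $Q$ an odd real polynomial, of degrees at most $D$ and not both zero. Then
$$\int_{\mathbb R}\Delta\big(P(e^u),Q(e^u)\big)\,du\le\pi D.$$
In particular, the set of $u$ where the integrand is at least $\pi/6$ has measure at most $6D$.

*Proof.* By parity, there is a real polynomial $W$ of degree at most $D$ with $W(i\rho)=P(\rho)+iQ(\rho)$. Let $a$ be its leading coefficient, and let $\zeta$ range over its roots with multiplicity.

Fix $\rho=e^u$ different from every $|\zeta|$, and let $\ell$ be the number of roots with $|\zeta|<\rho$. Then
$$W(i\rho)=\Big[a\,(i\rho)^\ell\prod_{|\zeta|>\rho}(-\zeta)\Big]\prod_{|\zeta|>\rho}\Big(1-\frac{i\rho}\zeta\Big)\prod_{|\zeta|<\rho}\Big(1-\frac\zeta{i\rho}\Big).$$
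The roots with $|\zeta|>\rho$ are closed under conjugation. The bracket is therefore a nonzero real multiple of a power of $i$, and lies on a coordinate axis.

For $|w|<1$ we have $|\arg(1-w)|\le\arcsin|w|\le\frac\pi2|w|$. Hence
$$\Delta\big(P(e^u),Q(e^u)\big)\le\frac\pi2\sum_{\zeta\ne0}e^{-|u-\ln|\zeta||}.$$
Each exponential integrates to $2$. ∎

**Proof of Theorem 4.4(a).** Condition on the random seed. Set $D_k=(5^k-1)/4$, so that $D_{k+1}=5D_k+1$.

Consider a node preceded by $k$ non-branching operations. We claim that there is an even polynomial $S$, nonzero at every $\rho$ whose run reaches the node, such that for all these $\rho$:

- each stored scalar equals $A(\rho)/S(\rho)$ for an even polynomial $A$;
- each stored vector equals $(P(\rho),Q(\rho))/S(\rho)$ for an even polynomial $P$ and an odd polynomial $Q$;
- all these polynomials, including $S$, have degree at most $D_k$.

At the root, the claim holds with $S=1$, because $x(0)=(1,0)$. Free linear combinations and branchings preserve it.

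For a product or an inner product, take the new common denominator $S^2$. For a division by $A/S$, take $SA$. In these cases the parities are preserved and the degrees at most double.

For a query at $x=(P,Q)/S$, let $H=P^2+Q^2$. This polynomial is even, and is nonzero at every $\rho$ whose run continues. By (2) and (5),
$$L_\rho(x)=\frac{\rho\,PQSH}{2SH^2},\qquad\nabla L_\rho(x)=\frac{S^2(P^2-Q^2)\,(-\rho Q,\ \rho P)}{2SH^2}.$$
The polynomial $\rho Q$ is even and $\rho P$ is odd, so the parities are as required. Over the common denominator $SH^2$, all degrees are at most $5D_k+1$. This proves the claim.

Now take a query node preceded by $i$ operations, of which $j$ are branchings. If $P$ and $Q$ both vanish identically, no run succeeds at this node. Otherwise, Lemma C.1 bounds the measure of the values of $\ln\rho$ that succeed there by
$$6D_{i-j}\le\tfrac32\,5^i\,2^{-j}.$$
By Kraft's inequality, the weights $2^{-j}$ of the nodes at depth $i$ sum to at most $1$. The successful values of $\ln\rho$ thus have total measure at most
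$$\tfrac32\sum_{i<N}5^i\le\tfrac38\,5^N.$$
Dividing by $2\ln\kappa$ and using $3/16<1/5$ completes the proof. ∎

For the term $\epsilon^{-2}$, we transfer the chain function of Carmon et al. (2020) to the sphere. The following properties are contained in Lemma 2 of Arjevani et al. (2023).

**Lemma C.2.** For each $n\ge1$ there is a smooth $F:\mathbb R^n\to\mathbb R$ such that:

1. $\|\nabla^2F\|\le152$ and $\|\nabla F\|_\infty\le23$ everywhere;
2. if $y_i=0$ for all $i>k$, then $\partial_iF(y)=0$ for all $i>k+1$;
3. if $y_n=0$, then some $j$ has $|y_j|\le1$ and $|\partial_jF(y)|>1$.

**Proof of Theorem 4.4(b).** Theorem 4.1 gives the upper bound, and part (a) gives the lower bound $\log_5\ln\kappa$. It remains to prove a lower bound $\Omega(\epsilon^{-2})$.

Regard $F$ as a function of $(y_0,\dots,y_n)$ that ignores $y_0$. Let $R=46\sqrt n$ and $L(x)=F(R\bar x)$. At a unit vector, the first and second derivatives of $x\mapsto\bar x$ have norms at most $1$ and $6$. Therefore
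$$\rho\le152R^2+6R\cdot23\sqrt n=155R^2.$$
At a unit vector $x$, with $y=Rx$,
$$\nabla L(x)=R\big(\nabla F(y)-\mu y\big),\qquad\mu=\frac{\langle\nabla F(y),y\rangle}{R^2},\qquad|\mu|\le\frac12.$$
If $x_n=0$, property 3 gives $\|\nabla L(x)\|>R/2\ge\rho/(310R)$.

Start from $x(0)=\sqrt\rho\,e_0$, so that $\|x(0)\|^2/\rho=1$. All stored vectors lie in the span of $x(0)$ and the gradients returned so far. By property 2, each query enlarges their support by at most one coordinate. The first $n$ queries therefore have $x_n=0$, and none is $\epsilon$-stationary if $n\le(14260\,\epsilon)^{-2}$. When no such $n\ge1$ exists, the bound is trivial because at least one query is needed. ∎

## D Omitted Proofs for SGD

**Proof of Theorem 4.6.** First fix a group $k$, and write
$$r_t=\frac{\|x_k(t)\|^2}{\underline\sigma_k},\qquad g_t=\frac{\|\nabla_kL_{\gamma_t}(\hat x(t))\|}{\underline\sigma_k},\qquad\nu=\frac{\overline\sigma_k}{\underline\sigma_k},\qquad B=\frac{M_k^2}{\underline\sigma_k^2}.$$
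The increments $d_t=r_{t+1}-r_t$ satisfy
$$d_t=\eta_t^2g_t^2/r_t,\qquad r_{t+1}^2=r_t^2+2\eta_t^2g_t^2+d_t^2.\tag{10}$$

*Concentration.* Given the past $\mathcal F_t$, the variable $g_t^2$ lies in $[0,B]$ and has mean in $[1,\nu^2]$. By convexity, for every real $s$,
$$\mathbb E\big[e^{sg_t^2/B}\mid\mathcal F_t\big]\le\exp\big((e^s-1)\,\mathbb E[g_t^2\mid\mathcal F_t]/B\big).$$
Apply this over one block with $s=\pm\ln2$, and use Markov's inequality. Each of the two inequalities
$$n/2\le\sum_{t\in\text{block}}g_t^2\le2n\nu^2\tag{11}$$
then fails with probability at most $e^{-n/(8B)}$.

Let $\mathcal E$ be the event that (11) holds for all blocks and all groups. A union bound gives $\Pr[\mathcal E]\ge1-\delta$.

*Norm bounds.* Work on $\mathcal E$. For $t$ in block $j$, equations (10) and (11) and Lemma 3.1 give
$$r_t^2\ge r_{jn}^2\ge\kappa^{-2}+\kappa^2\sum_{i<j}b_i\ge\kappa^2b_j^2/2.$$
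Hence $d_t\le\sqrt2\,\kappa g_t^2/n$.

Since $J\ge4$, we have $n\ge16B$, and so $d_t\le\kappa/10$. The increments in one block sum to at most $2\sqrt2\,\nu^2\kappa$. Their squares therefore sum to at most $\nu^2\kappa^2$. Summing (10) and using $b_j\le j+1$,
$$r_T^2\le\kappa^2+4\nu^2\kappa^2\sum_{j<J}b_j+\nu^2\kappa^2J\le\nu^2\kappa^2(2J^2+3J+1)\le4\nu^2\kappa^2J^2.$$

For $j\ge J/2$, Lemma 3.1 gives $b_j\ge J/8$. In such a block, the effective LR $a_{k,t}=\eta_t/\|x_k(t)\|^2$ satisfies
$$\frac1{6\overline\sigma_k\sqrt T}\le\frac{\kappa\sqrt{J/(8n)}}{\underline\sigma_k\cdot2\nu\kappa J}\le a_{k,t}\le\frac{\sqrt2}{\underline\sigma_k\sqrt{nb_j}}\le\frac4{\underline\sigma_k\sqrt T}.$$
This proves (3).

*Descent.* Let $\tau$ be the first $t\in[T/2,T)$ at which the bounds in (3) fail for some group. Set $\tau=T$ if there is no such $t$. The event $\{t<\tau\}$ is determined before $\gamma_t$ is drawn, and $\tau=T$ on $\mathcal E$.

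By Lemma A.1, with gradients evaluated at $\hat x(t)$,
$$L(x(t+1))-L(x(t))\le-\sum_ka_{k,t}\langle\nabla_kL,\nabla_kL_{\gamma_t}\rangle+\frac\rho2\sum_ka_{k,t}^2\|\nabla_kL_{\gamma_t}\|^2.$$
Sum over $T/2\le t<\tau$ and take expectations. This yields
$$\mathbb E\sum_{t=T/2}^{\tau-1}\sum_k\frac{\|\nabla_kL(\hat x(t))\|^2}{6\overline\sigma_k\sqrt T}\le K\pi\rho+4\rho\sum_k\frac{\overline\sigma_k^2}{\underline\sigma_k^2}\le(\pi+4)\rho\sum_k\frac{\overline\sigma_k^2}{\underline\sigma_k^2}.$$
The summands on the left are nonnegative, so we may restrict to $\mathcal E$. Multiplying by $12/\sqrt T$ gives (4). ∎

**Proof of Theorem 4.7.** Let $\gamma=(\xi,s)$, where $\xi$ is Bernoulli with mean $p$ and $s$ is an independent uniform sign. Define
$$L_\gamma(x)=\frac{\xi\rho}p\Big(\frac{\sin2\varphi}4+s\,\frac{\sin4\varphi}8\Big).$$
Then $\mathbb EL_\gamma=L_\rho$, and
$$\nabla L_\gamma(x)=\frac{\xi\rho}{2p}(\cos2\varphi+s\cos4\varphi)\,\frac{(-x_2,x_1)}{\|x\|^2}.$$
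The function $\cos^22\varphi+\cos^24\varphi$ has range $[7/16,2]$. We may therefore take
$$M=\rho/p,\qquad\underline\sigma^2=7\rho^2/(64p),\qquad\overline\sigma^2=\rho^2/(2p).$$
Let $x(0)=(1,0)$, and let $\ln\underline\sigma$ be uniform on $[-\ln\kappa,\ln\kappa]$. Then $\ln\rho$ is uniform on a translate of this interval.

Condition on all samples and on the seed of the method. We repeat the induction from the proof of Theorem 4.4(a). A query with $\xi=0$ returns zero and changes no degree.

For a query with $\xi=1$ at $(P,Q)/S$, put $H=P^2+Q^2$. Then $\cos2\varphi=(P^2-Q^2)/H$ and $\cos4\varphi=2\cos^22\varphi-1$. If the current degrees are at most $D$, the returned gradient has the form
$$\frac{S^2V\cdot(-\rho Q,\ \rho P)}{SH^3},$$
with $V$ even and of degree at most $4D$. The parities are preserved, and the new degrees are at most $7D+1$.

After $k$ queries with $\xi=1$, the degrees are thus at most $7^k/6$. By Lemma C.1, the output is $\frac14$-stationary with conditional probability at most $7^k/(2\ln\kappa)$.

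By Markov's inequality, $k\le\log_7\ln\kappa-1$ with probability at least $3/4$. The total success probability is at most $1/4+1/14<1/3$. ∎

## E Omitted Proofs for Section 4.4

Let $\psi$ denote the signed angle from a minimizing direction of $L_\rho$. In this coordinate, $L_\rho=-\frac\rho4\cos2\psi$. The height is $\sin^2\psi$, and the gradient norm on the unit circle is $\frac\rho2|\sin2\psi|$.

**Proof of Proposition 4.8.** We first show that $\lambda\le4\epsilon^2$, using an oscillation of the kind studied by Lyu et al. (2022). Suppose $\lambda>0$, and define $\theta\in(0,\pi/3]$ by $\cos\theta=1-\lambda$. Start at $\psi=\theta/2$ with $\|x\|^2=\rho/2$.

Then $\|\nabla L_\rho(x)\|=\|x\|\sin\theta$, so the update rotates $x$ by $\theta$ and preserves its norm. The iterates alternate between $\psi=\pm\theta/2$ forever. Their gradient norm on the circle is $\frac\rho2\sin\theta\ge\frac\rho2\sqrt\lambda$. Success on this instance forces $\lambda\le4\epsilon^2$.

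Now take $\rho=1/\kappa$ and $x(0)=(1,0)$. We have $\|x(t)\|^2\ge(1-\lambda)^{2t}\ge e^{-4\lambda t}$. Step $t$ therefore rotates the iterate by at most
$$\frac\rho{2(1-\lambda)\|x(t)\|^2}\le\frac{e^{4\lambda t}}\kappa.$$
Success requires a total rotation of at least $\pi/6>1/2$. Hence $Te^{16\epsilon^2T}\ge\kappa/2$, and one of the two factors on the left is at least $\sqrt{\kappa/2}$. ∎

**Proof of Proposition 4.9.** Remove WD by Lemma A.2. By symmetry, assume $\psi_0=\arcsin\sqrt h<\pi/8$.

While $0<\psi_s\le\psi_0$, step $s$ rotates the iterate toward the minimizer by an angle $\theta_s$, where
$$\tan\theta_s=\frac{\eta_s\rho\sin2\psi_s}{2\|x(s)\|^2}\le\eta_s\rho\psi_s,\qquad\|x(s+1)\|^2=(1+\tan^2\theta_s)\|x(s)\|^2.$$
In particular, $\psi_{s+1}\ge(1-\eta_s\rho)\psi_s$. By induction,
$$\rho\sum_{s<t}\eta_s\le\frac12\quad\Longrightarrow\quad\frac{\psi_0}2\le\psi_t\le\psi_0\ \text{ and }\ \|x(t)\|^2\le e^{1/4}<2.\tag{12}$$

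Let $S_t=1/\kappa+\sum_{s<t}\eta_s$. Every angle in $[\psi_0/2,\psi_0]$ has height at least $h/4$. The hypothesis at $\rho=1/\kappa$ and (12) thus imply $S_T>\kappa/2$.

By the first time $S_t$ exceeds $\kappa/2$, it has grown by a factor of at least $\kappa^2/2\ge\kappa$. So some $t<T$ satisfies
$$S_t\le\kappa/2\quad\text{and}\quad S_{t+1}/S_t\ge\kappa^{1/T}\ge9/h.$$

Choose $\rho=1/(2S_t)\in[1/\kappa,\kappa]$. Then (12) applies at time $t$, and $\eta_t\rho\ge4/h$. It follows that
$$\tan\theta_t\ge\frac4h\cdot\frac{\sin\psi_0}4=\frac1{\sin\psi_0}\ge\cot\psi_0.$$
Thus $|\psi_{t+1}|=\theta_t-\psi_t$ lies in $[\pi/2-2\psi_0,\ \pi/2]$. The height of $x(t+1)$ is at least $\cos^22\psi_0=(1-2h)^2\ge1-4h$. ∎
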